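# HOW OFTEN MUST A PATHWISE DERIVATIVE BE RESET? A SHARP LOWER BOUND FOR STOCHASTIC APPROXIMATION ON A CLASS OF SCALAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushner and Vázquez-Abad showed that a stationary cost can be minimized by stochastic approximation (SA) without ever resetting the pathwise derivative, provided that the process generated by the algorithm is tight and its gradient estimates are uniformly integrable. We show that these conditions cannot be replaced by their fixed parameter versions, even with moments of any prescribed order, and we find the order of the time for which the conclusion survives. The system is $dx=(f(x)+\theta)dt+dw$, with $f$ confining but increasing near one point. The cost rate is smallest at that point, and the stationary cost has a single critical point, a nondegenerate minimum. The constraint interval is wide, the update interval is short, and the gains $\epsilon_n$ are small and regular. Then an explicit spectral exponent $\kappa>1$ governs the algorithm. Without resets, it converges with positive probability if and only if $\sum\epsilon_n^\kappa<\infty$. With a constant gain $\epsilon$, it fails permanently after a number of steps of order $\epsilon^{-\kappa}$. Every nonanticipative rule that keeps the iterates near the optimum must reset with frequency at least a constant times $\epsilon^\kappa$, and a threshold rule attains this order.

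**Key words.** stochastic approximation, stationary cost, pathwise derivative, resetting, moment Lyapunov exponent, lower bounds

**AMS subject classifications.** 62L20, 60H10, 93E15, 93E35

## 1. Introduction.

This paper studies the limits of a standard way of minimizing a stationary cost on line. One runs the system together with its pathwise derivative, updates the parameter at fixed intervals, and never restarts the derivative.

Consider the scalar model

$$dx=(f(x)+\theta)\,dt+dw,\qquad \dot y=f'(x)y+1. \tag{1.1}$$

Here $w$ is a standard Wiener process, and for fixed $\theta$ the "accumulator" $y$ is the derivative of $x$ with respect to $\theta$. Let $C(\theta)$ be the stationary mean of a cost rate $c(x)+K(\theta)$, with minimizer $\theta^*$. The algorithm uses $\theta_n$ on $[nT,nT+T)$ and sets

$$\theta_{n+1}=\Pi_{[-a,a]}(\theta_n+\epsilon_nY_n),\qquad Y_n=-\frac1T\int_{nT}^{nT+T}c'(x(t))y(t)\,dt-K'(\theta_n), \tag{1.2}$$

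where $\Pi$ denotes projection. To *reset* is to replace $y(nT)$ by zero.

Kushner and Vázquez-Abad [11, §§5, 6, 9] proved that such algorithms follow the projected equation $\dot\theta=-C'(\theta)$ over an infinite horizon. They need no resets and no condition of the form $\sum\epsilon_n^{1+\alpha}<\infty$. Their hypotheses are of two kinds. Conditions (9.4) and (9.7) of [11] concern the process with $\theta$ held fixed. Conditions (9.5) and (9.6) require tightness and uniform integrability for the process that the algorithm actually generates. They single out the verification of the conditions on $y$ as the main difficulty.

Since $\theta_n$ moves slowly, one might hope that the first kind of condition, with a few extra moments, would suffice. It does not. For every confining $f$ that increases somewhere, all the fixed $\theta$ conditions hold, and yet there are costs and values of $a$ and $T$ for which the algorithm fails. Under the conditions of §§2 and 3, there is an exponent $\kappa\in(1,\infty)$, depending only on $f$ and $\theta^*$, with the following properties.

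- Without resets, $P\{\theta_n\to\theta^*\}>0$ if and only if $\sum\epsilon_n^\kappa<\infty$. If the sum diverges, then with probability one (w.p.1) $y$ grows exponentially and the fraction of iterates equal to $\pm a$ tends to one.
- With a constant gain $\epsilon$, no resets, and $\epsilon n_\epsilon\to\infty$, we have $\theta_{n_\epsilon}\to\theta^*$ in probability if and only if $\epsilon^\kappa n_\epsilon\to0$.
- With a constant gain, the least long run frequency of resets that keeps the iterates near $\theta^*$ is of order $\epsilon^\kappa$. The lower bound covers all nonanticipative rules.

No logarithmic or $\epsilon^{o(1)}$ factors are lost in these statements.

The mechanism is as follows. The accumulator grows when $x$ lingers where $f'>0$, and it occasionally reaches order $1/\epsilon$. At that size the parameter is no longer slow. It jumps between $\pm a$ according to the sign of $c'(x)$, so that (1.2) acts as a relay controller. If $c$ is smallest where $f'>0$, the relay holds the state there, and the accumulator keeps growing.

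The closest convergence theorem that we know is due to Wang and Sirignano [15]. It treats a continuously updated relative of (1.2) with square summable gains, under a dissipativity condition which for (1.1) reads $\sup f'<0$. Massé and Ollivier [12] prove local convergence for discrete time analogues. Assaraf, Jourdain, Lelièvre, and Roux [4] control the moments of $y$ for nonconvex potentials by Feynman–Kac operators, with the parameter fixed. That adaptation can destabilize a system is familiar in adaptive control [1, 14], and restarts are a known safeguard [2, 7]. The contribution here is the permanent failure for (1.1), its exact time scale, and the lower bound over all reset rules.

Several tools are borrowed. The exponent $\kappa$ is the positive zero of a moment Lyapunov exponent [3]. It plays the role of the tail index of Kesten [9] and Goldie [8]. Test functions built from eigenfunctions at and near that zero go back to Baxendale and Stroock [5]. We combine them with the Poisson equation [6] and perturbed test functions [10]. The additional difficulty is that $y$ feeds back into $\theta$, on which the exponent depends.

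Section 2 collects the facts about the fixed $\theta$ process. The central result is Theorem 3.1, a two-sided estimate for the time of failure. Section 4 derives the probability one statements, and §5 treats constant gains and reset rules. Section 6 gives a double-well example in which $\kappa$ can be arbitrarily large or arbitrarily close to one. Appendix 1 shows that a large accumulator sends the parameter to an endpoint.

## 2. Some background on the fixed $\theta$ process.

The letters $M$ and $m$ denote large and small positive constants that may change from line to line. They do not depend on time, the gains, $\theta_0$, or the reset rule. Assume that, for some $k,R_0>0$,

$$f\in C^2,\qquad F_0:=\sup|f'|<\infty,\qquad f'(x)\le-k\ \text{ for }|x|\ge R_0, \tag{2.1}$$

$$f'(0)>0, \tag{2.2}$$

$$c\in C^2,\quad c\text{ and }c'\text{ are bounded},\quad K\in C^1. \tag{2.3}$$

The choice of the origin in (2.2) is only a normalization. Fix $b_0\ge0$ such that

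$$\operatorname{sgn}(x)f(x)\le b_0-k|x|. \tag{2.4}$$

For $|\theta|\le a$, put $b=f+\theta$, $B(x)=\int_0^xb$, and $\mathcal L_\theta=\frac12\partial_x^2+b\,\partial_x$. The invariant law $\pi_\theta$ of $x$ has density proportional to $e^{2B}$, and $C(\theta)=\pi_\theta(c)+K(\theta)$. By (2.4),

$$2B(x+z)-2B(x)\le2(b_0+a)z-kz^2,\qquad x,z\ge0, \tag{2.5}$$

and the mirror image holds on the negative axis.

**Bounds on the state.** Let $dO=-O\,dt+dw$ with $O(0)=0$. However the parameter varies in $[-a,a]$, (2.4) gives $\frac d{dt}|x-O|\le-k|x-O|+M(1+|O|)$. Put $X_n=1+|x(nT)|$. Gaussian moment bounds and the ergodic theorem for $O$ then yield, for $q\ge1$,

$$\sup_nEX_n^q\le M_q\,EX_0^q,\qquad \limsup_N\frac1N\sum_{n<N}X_n\le M\ \text{ w.p.1}. \tag{2.6}$$

**The exponent.** Let $\vartheta$ be bounded and continuous. The substitution $u=\psi e^{-B}$ takes $\mathcal L_\theta+\vartheta$ into $\frac12\partial_x^2-\frac12(b^2+f')+\vartheta$. Since $b^2\to\infty$, this operator has discrete spectrum in $L^2(\mathbb R)$, and its largest eigenvalue has a strictly positive eigenfunction [13, Chap. XIII]. For $\vartheta=sf'$, call that eigenvalue $\Lambda_\theta(s)$. Thus

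$$-\Lambda_\theta(s)=\min_{\|\psi\|_2=1}\int\Big[\tfrac12\psi'^2+\tfrac12b^2\psi^2-(s-\tfrac12)f'\psi^2\Big]dx. \tag{2.7}$$

The function $\Lambda_\theta$ is convex, and $\Lambda_\theta(0)=0$. At $s=1$ the integral equals $\frac12\int(\psi'+b\psi)^2$. It cannot vanish, since $e^{-B}\notin L^2$, and so $\Lambda_\theta(1)<0$. By (2.2), $\Lambda_\theta(s)\to\infty$ as $s\to\infty$. Hence $\Lambda_\theta$ has a unique positive zero $\kappa(\theta)$, and $1<\kappa(\theta)<\infty$.

Call a function of $x$ *regular* if it is $C^2$ and both it and its derivative are bounded.

LEMMA 2.1. *Assume (2.1) and (2.2), and fix $\theta$ and $s>0$. There is a regular $u$ with the following properties.*

(i) *If $s=\kappa(\theta)$, then $u>0$ and $(\mathcal L_\theta+sf')u=0$.*

(ii) *If $s>\kappa(\theta)$, then $(\mathcal L_\theta+sf')u\ge1$ and $\limsup_{|x|\to\infty}u(x)<0$.*

(iii) *If $s<\kappa(\theta)$, then $(\mathcal L_\theta+sf')u\le-1$ and $\inf u>0$.*

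*Proof.* Let $u>0$ be the principal eigenfunction of $\mathcal L_\theta+\vartheta$, with eigenvalue $\Lambda$. Suppose that $\Lambda-\vartheta\ge m$ for $|x|\ge R_0$. We claim that $u$ is regular and vanishes at infinity.

We have $(u'e^{2B})'=2(\Lambda-\vartheta)ue^{2B}$, which is integrable because $u\in L^2(\pi_\theta)$. So $u'e^{2B}$ has a limit at $+\infty$. A negative limit contradicts $u>0$. A positive limit gives $ue^{2B}\ge m/x$ for large $x$, because $|b|\le Mx$, and this contradicts integrability. Therefore

$$u'(x)=-2\int_x^\infty(\Lambda-\vartheta(z))u(z)e^{2B(z)-2B(x)}dz<0,\qquad x\ge R_0.$$

Thus $u$ is bounded on the right, and so is $u'$ by (2.5). A positive limit of $u$ would give $u'\le-m/x$, which is impossible. The negative axis is treated in the same way, and the claim follows.

Taking $\vartheta=sf'$ proves (i). In case (ii), $(\mathcal L_\theta+sf')(u-\beta)=\Lambda u-\beta sf'$ has a positive infimum for small $\beta>0$. Take a multiple of $u-\beta$.

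In case (iii), add to $sf'$ a nonnegative continuous function supported in $[-R_0,R_0]$, chosen so that $\Lambda\in[-sk/2,0)$. Then $(\mathcal L_\theta+sf')(u+\beta)\le\Lambda u+\beta sf'$, which has a negative supremum for small $\beta>0$. Take a multiple of $u+\beta$. $\square$

Suppose that $0<s<\kappa(\theta)$ for all $|\theta|\le a$. Since $(\mathcal L_\theta-\mathcal L_{\theta'})u=(\theta-\theta')u'$, the inequality in (iii) persists for nearby parameters, with $-1/2$ on the right. A smooth partition of unity in $\theta$ then gives a function $g(\theta,x)$, uniformly regular in $x$ and Lipschitz in $\theta$, such that

$$m\le g\le M,\qquad(\mathcal L_\theta+sf')g\le-1. \tag{2.8}$$

This applies to $s=1$. Since $f'g$ is bounded, (2.8) can also be satisfied for every $s>1$ close enough to $1$.

LEMMA 2.2. *Assume (2.1) and (2.3), and let $\mathcal A_\theta$ be the generator of (1.1). There is a function $\nu(\theta,x,y)=U(\theta,x)y+W(\theta,x)$ such that*

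$$\mathcal A_\theta\nu=C'(\theta)-c'(x)y-K'(\theta). \tag{2.9}$$

*The functions $U$ and $W/(1+|x|)$ are bounded and Lipschitz in $\theta$, uniformly in $x$.*

*Proof.* For bounded continuous $\phi$, set

$$\mathcal P_\theta\phi(x)=2\int_x^\infty(\phi(z)-\pi_\theta\phi)\,e^{2B(z)-2B(x)}dz.$$

This is also minus the corresponding integral over $(-\infty,x]$. By (2.5), $\mathcal P_\theta$ is bounded in the supremum norm and Lipschitz in $\theta$. Any primitive $u$ of $\mathcal P_\theta\phi$ solves $\mathcal L_\theta u=\pi_\theta\phi-\phi$.

Take $U=\mathcal P_\theta c$ and $W=\int_0^x\mathcal P_\theta U$. Differentiation gives $(\mathcal L_\theta+f')U=-c'$, and hence $\mathcal A_\theta\nu=-c'y+\pi_\theta U$. By Fubini's theorem, $\pi_\theta U=2\operatorname{Cov}_{\pi_\theta}(c(x),x)=\frac d{d\theta}\pi_\theta(c)$. $\square$

LEMMA 2.3. *Assume (2.1)–(2.3), and let (2.8) hold for some $s>1$. For each fixed $\theta$, the process $(x(nT),y(nT))$ has a unique invariant law. The $s$th moments of $x$ and $y$ are bounded uniformly in time and in $|\theta|\le a$, both under that law and from any fixed initial state. From every initial state, $N^{-1}\sum_{n<N}EY_n\to-C'(\theta)$.*

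*Proof.* By (2.8), $\mathcal A_\theta(g|y|^s)\le-\frac12|y|^s+M$. Together with (2.6) and the Feller property, this gives the moment bounds and an invariant law.

Also by (2.8), $E\exp(s\int_0^tf'(x(u))du)\le Me^{-mt}$, so $y$ forgets its initial value. Every invariant law has $x$-marginal $\pi_\theta$. It is therefore the limit of the law started from $\pi_\theta\times\delta_0$, which proves uniqueness. The last assertion follows from (2.9). $\square$

In particular, the fixed $\theta$ conditions (9.4), (9.7), (3.10), and (3.11b) of [11] all hold.

## 3. The time of failure.

Use (1.2), with $x(0)$ and $\theta_0\in[-a,a]$ given and $y(0)=0$. Then $y(t)\ge0$ for all $t$. Suppose that there are $\theta^*\in(-a,a)$ and $\mu>0$ such that

$$(\theta-\theta^*)C'(\theta)\ge\mu(\theta-\theta^*)^2,\qquad|\theta|\le a. \tag{3.1}$$

Thus the mean equation is globally exponentially stable. Suppose also that

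$$xc'(x)>0\ \text{ for }x\ne0,\qquad c''\ne0\ \text{ almost everywhere}, \tag{3.2}$$

$$a\ge a_0(f),\qquad T\le T_0(f,a). \tag{3.3}$$

The constants $a_0$ and $T_0$, and a rate $\gamma>0$, are specified in part 5 of the proof below. For any $f$ and $a$, conditions (2.3), (3.1), and (3.2) are met by $c(x)=x^2/(1+x^2)$ and $K(\theta)=\theta^2-\pi_\theta(c)$.

The gains are deterministic and satisfy

$$0\le\frac1{\epsilon_{n+1}}-\frac1{\epsilon_n}\le1,\qquad0<\epsilon_0\le\bar\epsilon. \tag{3.4}$$

Here $\bar\epsilon$ is a sufficiently small constant depending on $f,c,K,a,T$, and $x(0)$. Small constant gains qualify, as do $(n+n_0)^{-\varrho}$ for $0<\varrho\le1$ and large $n_0$.

Write $x_n=x(nT)$ and $y_n=y(nT)$, and define

$$\kappa=\kappa(\theta^*),\qquad S_N=\sum_{n<N}\epsilon_n^\kappa,\qquad v_n=\epsilon_n(1+y_n).$$

The *time of failure* is

$$\zeta=\inf\{n:\ v_{n+j}\ge e^{\gamma j}\text{ for all }j\ge0\}.$$

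THEOREM 3.1. *Assume (2.1)–(2.3) and (3.1)–(3.4), and let there be no resets. There are $\sigma>0$ and $M$, and for each $\beta\in(0,1)$ a constant $M_\beta$, none depending on the gains or on $N$, such that*

$$(1-\beta)\frac{S_N}{S_N+M_\beta}-M_\beta\epsilon_0^\sigma\ \le\ P\{\zeta\le N\}\ \le\ M(S_N+\epsilon_0^\sigma). \tag{3.5}$$

*Remark.* For later use, the proof allows a *reset rule*. At each time $n\ge1$, after $\theta_n$ is computed, the rule may put $y_n=0$. It can use the whole past and independent randomization. Let $r_N$ be the number of resets at times $1,\dots,N$.

The initial state may also be random and independent of $w$, with $y_0\ge0$ arbitrary unless otherwise stated. The constants depend on the initial state only through a bound on $EX_0^q$, for the $q$ chosen in part 3. By (2.6), the estimates can therefore be restarted at any deterministic time.

*Proof. Part 1. Increments over one step.* Let $E_n$ and $P_n$ denote conditioning on the past at time $nT$, after any reset. The symbol $\Delta$ denotes an increment from $n$ to $n+1$, taken *before* any reset at $n+1$. Put $e_n=\theta_n-\theta^*$ and $D_n=|e_n|$. We often drop the subscript $n$ from $\epsilon,v,D,X$.

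On step $n$, let $v(t)=\epsilon_n(1+y(t))$. Then

$$\dot v=f'v+\epsilon(1-f'),\qquad\frac d{dt}\log v=\frac{f'y+1}{y+1}. \tag{3.6}$$

At the update, $v$ is multiplied by $\epsilon_{n+1}/\epsilon_n\in[(1+\epsilon_n)^{-1},1]$. Hence there is $M_1\ge2$ such that $v(t)/v_n\in[1/M_1,M_1]$ throughout the step, including the update. Also $\epsilon\le v$ and $|\Delta\theta_n|\le\epsilon|Y_n|\le Mv$.

Let $s>0$, and let $\phi(\theta,x)$ be uniformly regular in $x$ and Lipschitz in $\theta$. Itô's formula gives

$$E_n\Delta(\phi v^s)=E_n\int_{nT}^{nT+T}\big[(\mathcal L_{\theta_n}+sf')\phi\big]v(t)^s\,dt+O(\epsilon v^{s-1}+v^{s+1}). \tag{3.7}$$

We will use repeatedly that $\epsilon v^{s-1}\le\beta v^s+M_\beta\epsilon^s$ for any $\beta>0$.

Fix $p\in(1,\min(2,\kappa))$ such that (2.8) holds with $s=p$. By (3.7), when $v$ is below a small constant,

$$E_n\Delta(gv^p)\le-mv^p+M\epsilon^p. \tag{3.8}$$

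*Part 2. A test function for the parameter.* For even $q\ge2$ and $\rho\ge0$, define

$$F_n^{q,\rho}=\epsilon_n^\rho\Big[e_n^q-\frac qT\,\epsilon_ne_n^{q-1}\nu(\theta_n,x_n,y_n)\Big].$$

Projection does not increase the distance to $\theta^*$, so

$$e_{n+1}^q\le e_n^q+q\epsilon e_n^{q-1}Y_n+M(D^{q-2}v^2+v^q).$$

In the second term of $F^{q,\rho}_{n+1}$, replace $\theta_{n+1}$ and $\epsilon_{n+1}$ by $\theta_n$ and $\epsilon_n$. By Lemma 2.2, the error is at most $M\epsilon^\rho(D^{q-2}u^2+u^q)$, where $u=v+\epsilon X_{n+1}$. By (2.9),

$$T^{-1}E_n\big[\nu(\theta_n,x_{n+1},y_{n+1})-\nu(\theta_n,x_n,y_n)\big]=C'(\theta_n)+E_nY_n.$$

Thus the terms in $E_nY_n$ cancel. Now use (3.1), the bound $E_nX_{n+1}^j\le MX^j$ for $j=2,q$, and the inequality $D^{q-2}\epsilon^2X^2\le\beta\epsilon D^q+M_\beta\epsilon^{1+q/2}X^q$. This yields

$$E_n\Delta F_n^{q,\rho}\le\epsilon^\rho\big[-\mu\epsilon D^q+M(D^{q-2}v^2+v^q+\epsilon^{1+q/2}X^q)\big]. \tag{3.9}$$

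Since $p<2$, we have $D^{q-2}v^2\le D^{q-p}v^p+v^q$. A reset changes $F^{q,\rho}$ by at most $M\epsilon^\rho$ times the value of $v$ before the reset.

*Part 3. The critical test function and its compensator.* From now on let

$$\rho=\frac{p-1}2,\qquad q\text{ even with }\frac{\rho q}p\ge\kappa+1,\qquad\eta=\frac{\kappa-p}{q-p},\qquad\sigma=\min(\rho,\eta).$$

Then $q>4(\kappa+1)$ and $0<\eta<1$. Let $h,h_+,h_-$ be the functions of Lemma 2.1 at $\theta^*$, for the exponents $\kappa,\kappa+\eta,\kappa-1$, respectively. Put

$$H_n=h(x_n)(\epsilon y_n)^\kappa,\qquad H_n^-=\epsilon\,h_-(x_n)v^{\kappa-1},$$

$$\mathcal E_n=Dv^\kappa+v^{\kappa+1},\qquad Q_n=v^{\kappa+\eta}+D^{q-p}v^p.$$

Since $(\mathcal L_{\theta_n}+\kappa f')h=e_nh'$, Itô's formula gives

$$E_n\Delta H_n=\kappa\epsilon^\kappa E_n\int_{nT}^{nT+T}h(x(t))y(t)^{\kappa-1}dt+O(\mathcal E_n).$$

The first term on the right is nonnegative and at most $M\epsilon v^{\kappa-1}$. It is at least $m_R\epsilon^\kappa$ if $|x_n|\le R$, because $h>0$ and $y(t)\ge m$ on the second half of the step.

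By (3.7) and $\epsilon\le v$, we also have $E_n\Delta H_n^-\le-m\epsilon v^{\kappa-1}+M(\epsilon^\kappa+\mathcal E_n)$. Hence there are $A_1$ and $M_2$, independent of $R$, such that

$$E_n\Delta H_n\ge m_R\epsilon^\kappa I_{\{|x_n|\le R\}}-M_2\mathcal E_n,\qquad E_n\Delta(H_n+A_1H_n^-)\le M\epsilon^\kappa+M_2\mathcal E_n. \tag{3.10}$$

The error $\mathcal E_n$ carries the effect of the moving parameter. To absorb it, define

$$G_n=-h_+(x_n)v^{\kappa+\eta}+A_2D^{q-p}g(\theta_n,x_n)v^p+F_n^{q,\rho}.$$

We claim that $A_2$ and $\delta\in(0,1)$ can be chosen so that

$$E_n\Delta G_n\le-M_2\mathcal E_n-mQ_n+M\epsilon^{\kappa+\eta}X^q\qquad\text{on }\{v_n\le\delta\}. \tag{3.11}$$

For $v\le1$, (3.7) gives

$$E_n\Delta(-h_+v^{\kappa+\eta})\le-m_1v^{\kappa+\eta}+M(\mathcal E_n+\epsilon^{\kappa+\eta})$$

for some $m_1>0$. Next, $D_{n+1}^{q-p}\le(1+\beta)D^{q-p}+M_\beta v^{q-p}$. Taking $\beta$ small and using (3.8), we get, for small $v$,

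$$E_n\Delta(D^{q-p}gv^p)\le-mD^{q-p}v^p+M(D^{q-p}\epsilon^p+v^q).$$

Finally, for every $\beta>0$,

$$Dv^\kappa\le\beta v^{\kappa+\eta}+M_\beta D^{q-p}v^p,\qquad D^{q-p}\epsilon^p\le\beta\epsilon^{1+\rho}D^q+M_\beta\epsilon^{\kappa+1}.$$

The first inequality is clear if $D\le\beta v^\eta$. Otherwise it follows from $v^{\kappa-p}\le(D/\beta)^{q-p}$ and $D\le2a$. The second is Young's inequality, since $p=1+2\rho$.

Choose the constants in the following order. Use the first inequality to bound all the terms in $Dv^\kappa$, including the one required in (3.11), by $\frac14m_1v^{\kappa+\eta}+MD^{q-p}v^p$. Take $A_2$ large enough to dominate all the positive terms in $D^{q-p}v^p$, including that from (3.9). Use the second inequality to absorb the term in $A_2D^{q-p}\epsilon^p$ into the term $-\mu\epsilon^{1+\rho}D^q$ of (3.9). Take $\delta$ so small that the terms in $v^{\kappa+1}$ and $v^q$ total at most $\frac14m_1v^{\kappa+\eta}$. This proves (3.11).

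We have $h_+\le-m$ outside a compact set, and $h\ge m$ on it. So we can decrease $\delta$ to ensure also that

$$h(x)(v/2)^\kappa-h_+(x)v^{\kappa+\eta}\ge mv^{\kappa+\eta}\qquad\text{for all }x\text{ and }0<v\le M_1\delta. \tag{3.12}$$

The value of $\delta$ is now fixed, and $\bar\epsilon$ is taken small in terms of it.

*Part 4. The threshold rule and the upper bound.* The *threshold rule* resets whenever $v_n$ would exceed $\delta$. Use this rule, with $v_0\le\delta$, and let $V_n=H_n+A_1H_n^-+G_n$. By (3.10) and (3.11),

$$E_n\Delta V_n\le-mQ_n+M\epsilon^\kappa X^q.$$

Just before a reset, $\delta<v\le M_1\delta$ and $\epsilon y\ge v/2$. So $V-F^{q,\rho}\ge m\delta^{\kappa+\eta}$ by (3.12). Just after it, $V-F^{q,\rho}\le M\epsilon^p$. The change in $F^{q,\rho}$ is at most $M\epsilon^\rho$. Hence each reset lowers $V$ by at least a positive constant.

Moreover, $V_n\ge-M\epsilon^\rho X$. This follows from (3.12) if $v\ge2\epsilon$, and is immediate otherwise. Also $V_0\le M(v_0^p+\epsilon_0^\rho X_0)$. Summing the increments gives

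$$Er_N+\sum_{n<N}EQ_n\le M(S_N+\epsilon_0^\rho+Ev_0^p). \tag{3.13}$$

Resets decrease $gv^p$. So if $y_0=0$, (3.8) yields

$$\sup_nEv_n^p\le M\epsilon_0^p. \tag{3.14}$$

This last bound holds for any rule that makes at least the threshold resets.

The algorithm without resets agrees with the threshold algorithm until $\tau=\inf\{n:v_n>\delta\}$, and $\tau\le\zeta$. Thus (3.13) proves the upper bound in (3.5).

*Part 5. Large values of $v$ sustain themselves.* There are no resets in this part. Choose $\lambda\in(0,1/4]$ and $d>0$ with $f'\ge4\lambda$ on $[-d,d]$. Let $\chi$ be an even $C^2$ function which vanishes on $[-d/2,d/2]$, with $0\le\chi'\le1$ on $[0,\infty)$ and $\chi'=1$ on $[d,\infty)$. Choose $\omega>0$ with $\omega\sup|\chi''|\le2\lambda$, and set

$$a_0=b_0+(F_0+4\lambda)/\omega,\qquad\gamma=\lambda T.$$

Let $I_n$ be the indicator that the oscillation of $w$ on step $n$ is at least $d/16$. Choose $T_0$ so that, for $T\le T_0$,

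$$2T\sup_{|x|\le2a/k+d}(|f(x)|+a)<d/8,\qquad EI_n\le\lambda/(8a\omega).$$

We also require $\bar\epsilon\le\gamma/2$.

Put $Z(t)=\log v(t)-\omega\chi(x(t))$ and $Z_n=Z(nT)$. By (3.6), the drift of $Z$ within step $n$ is at least

$$\min(f'(x),1)-\omega\chi'(x)(f(x)+\theta_n)-\lambda.$$

This is at least $3\lambda$ if $|x|\le d/2$, or if $\operatorname{sgn}(x)(f(x)+\theta_n)\le b_0-a$. By (2.4), the latter inequality holds when $\theta_n=-a\operatorname{sgn}x$, and also when $|x|\ge2a/k$. In all cases the drift is at least $3\lambda-2a\omega$.

Suppose that $I_{n-1}=I_n=0$, and that $d/2<|x(t)|<2a/k$ at some time $t$ in step $n$. By the choice of $T_0$, the path stays within $d/4$ of $x(t)$ during steps $n-1$ and $n$. By (3.2), $c'$ then has the sign of $x(t)$ and is bounded away from zero throughout step $n-1$. So there is a constant $L_0$ such that $v_{n-1}\ge L_0$ forces $\theta_n=-a\operatorname{sgn}x(t)$.

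Consequently, if $v_n,\dots,v_{n+j-1}\ge L_0$, then

$$\begin{aligned}Z_{n+j}-Z_n&\ge(3\gamma-\epsilon_0)j-2a\omega T\Big(1+2\sum_{i=n}^{n+j-1}I_i\Big)-\omega\int_{nT}^{(n+j)T}\chi'(x)\,dw\\&\ge2\gamma j-2a\omega T-\mathcal M_j,\end{aligned}$$

where $\mathcal M$ is a martingale whose increments have bounded conditional variances. The Hájek–Rényi inequality gives

$$P_n\{\mathcal M_j>z+\gamma j\text{ for some }j\}\le M\sum_{j\ge1}(z+\gamma j)^{-2},$$

which tends to zero as $z\to\infty$. Suppose that this event does not occur and that $Z_n\ge\log L_0+2a\omega T+z$. Then induction gives $\log v_{n+j}\ge Z_n-2a\omega T-z+\gamma j$ for all $j$.

Thus for any $\beta,R,L>0$ there is $L^*$ such that

$$P_n\{v_{n+j}\ge Le^{\gamma j}\text{ for all }j\ge0\}\ge1-\beta\qquad\text{on }\{v_n\ge L^*,\ |x_n|\le R\}. \tag{3.15}$$

It follows that for any $\delta',R,L>0$ there are an integer $J$ and $m>0$ such that, with $n=\lfloor t/T\rfloor+J$,

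$$P\{v_{n+j}\ge Le^{\gamma j}\text{ for all }j\ge0\mid\text{past at }t\}\ge m\qquad\text{on }\{v(t)\ge\delta',\ |x(t)|\le R\}. \tag{3.16}$$

To see this, require $x$ to stay in $[-R-d-1,R+d+1]$ during $[t,t+1]$, and in $[-d,d]$ during $[t+1,t+JT]$. The drift is bounded there, so Girsanov's theorem bounds the probability below. Each full step in $[-d,d]$ raises $\log v$ by at least $3\gamma$. For large $J$, (3.15) then applies at time $n$.

*Part 6. An occupation bound.* Allow any reset rule. Fix $R$ and $L\ge M_1\delta$, and define

$$\mathcal O_n=\{v_n\le L,\ |x_n|\le R\},\qquad\Xi_N=\#\{n\le N:\ \delta/M_1<v_n\le L\}.$$

The constants in this part may depend on $R$ and $L$, but $\bar\epsilon$ does not. We first show that, for some $J$,

$$E\Xi_N\le M(1+Er_N);\qquad E\Xi_N\le MP\{\zeta\le N+J\}\ \text{ if }y_0=0\text{ and there are no resets}. \tag{3.17}$$

Put $\delta'=\delta/M_1^2$ and $L'=2M_1L$. Let $\mathcal T$ be the set of $t<(N+1)T$ with $\delta'<v(t)<L'$, and let $\mathcal T_0$ be its subset where $|x(t)|\le R_0$. With $|\cdot|$ denoting Lebesgue measure, $T\Xi_N\le|\mathcal T|$.

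By (3.6), $\frac d{dt}\log v\le-k/2$ on $\mathcal T\setminus\mathcal T_0$ when $\bar\epsilon$ is small. On $\mathcal T_0$ this derivative is at most $F_0+1$. All jumps of $v$ are downward. Integrating the derivative of $\log v$, truncated to $[\log\delta',\log L']$, therefore gives $|\mathcal T|\le M|\mathcal T_0|+M$. The additive constant is absent if $y_0=0$.

Call $t\in\mathcal T_0$ *final* if the continuation from $t$ without resets, driven by the same $w$, satisfies the event in (3.16) with $M_1L'$ in place of $L$. By Fubini's theorem, the set of final times has expected measure at least $mE|\mathcal T_0|$.

If $t$ is final, then $\mathcal T$ has no point after $t+JT$ and before the next reset. So the final times in each interval free of resets have measure at most $JT$. Without resets, the existence of a final time implies $\zeta\le N+J$, since we may take the level in (3.16) to be at least $1$. This proves (3.17).

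Now define $\Gamma_n=(H_n-G_n)I_{\{v_n\le\delta\}}$. It satisfies

$$|\Gamma_n|\le M\big[v^pI_{\{v\le\delta\}}+\epsilon^\rho(1+\epsilon X)\big]\le M(1+\epsilon^{\kappa+\eta}X^q). \tag{3.18}$$

If $v_n\le\delta/M_1$, the indicator equals one at both ends of the step. Then (3.10) and (3.11) give

$$E_n\Delta\Gamma_n\ge m_R\epsilon^\kappa I_{\{|x_n|\le R\}}-M\epsilon^{\kappa+\eta}X^q.$$

If $v_n>L$, then $\Delta\Gamma_n=0$. The other steps are counted by $\Xi_N$. Use (3.18) for those steps and for the jumps at resets. Summation yields

$$\sum_{n<N}\epsilon_n^\kappa P(\mathcal O_n)\le M\big[E|\Gamma_0|+E|\Gamma_N|+E\Xi_N+Er_N+\epsilon_0^\eta S_N\big]. \tag{3.19}$$

In particular, for every reset rule and every $y_0\ge0$,

$$\sum_{n<N}\epsilon_n^\kappa P(\mathcal O_n)\le M\big[1+Er_N+\epsilon_0^\eta S_N\big]. \tag{3.20}$$

*Part 7. The lower bound.* Let there be no resets. By (2.6) and (3.15), we can choose $R$, and then $L$, such that

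$$P\{\zeta>n\}\le P(\mathcal O_n)+\beta\qquad\text{for all }n. \tag{3.21}$$

Now let $y_0=0$. Then $E|\Gamma_0|\le M\epsilon_0^\rho$. Comparison with the threshold algorithm, together with (3.14) and (3.18), gives $E|\Gamma_N|\le M(P\{\tau\le N\}+\epsilon_0^\rho)$. Since $\delta<v_\tau\le L$, we have $P\{\tau\le N\}\le E\Xi_N$. Thus (3.17), (3.19), and (3.21) yield

$$S_N\big(1-\beta-P\{\zeta\le N+J\}\big)\le M_\beta\big[P\{\zeta\le N+J\}+\epsilon_0^\sigma(1+S_N)\big].$$

Since $S_{N+J}-S_N\le J\epsilon_0^\kappa$, the same inequality holds for all $N$ with $J=0$ and a larger $M_\beta\ge1$. Solving it for $P\{\zeta\le N\}$ gives the lower bound in (3.5). $\square$

## 4. Probability one results and the condition on the gains.

The next theorem shows that a summability condition on the gains is needed here even for convergence in probability.

THEOREM 4.1. *Assume the conditions of Theorem 3.1.*

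(i) *On $\{\zeta<\infty\}$, the fraction of $n\le N$ with $|\theta_n|=a$ tends to one w.p.1.*

(ii) *If $\sum\epsilon_n^\kappa=\infty$, then $\zeta<\infty$ w.p.1.*

(iii) *If $\sum\epsilon_n^\kappa<\infty$, then both $\{\theta_n\to\theta^*\}$ and $\{\zeta<\infty\}$ have positive probability.*

*Proof.* (i) On this event $v_n\to\infty$. For any $\beta$ and $R$, Lemma A1.1 gives $P_n\{|\theta_{n+1}|<a\}\le\beta+X_n/R$ for all large $n$. Apply (2.6) and the strong law for bounded martingale differences.

(ii) By (2.6), there is $R_1$ such that $|x_n|\le R_1$ infinitely often w.p.1. Start the algorithm at any time and from any state with $|x|\le R_1$. Use (3.20) and (3.21) with $\beta=1/4$, divide by $S_N$, and let $N\to\infty$. For small $\bar\epsilon$, this gives $P\{\zeta=\infty\}\le1/4+M\bar\epsilon^\eta\le1/2$. Hence $P_n\{\zeta<\infty\}\ge1/2$ infinitely often for the original process, and Lévy's zero-one law applies.

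(iii) Positive probability of failure follows from (3.16) at $t=0$.

Under the threshold rule, (3.13) gives $Er_\infty+\sum EQ_n<\infty$. Hence $v_n\to0$ w.p.1. Also $\epsilon_nX_n\to0$ w.p.1, since $\sum\epsilon_n^qEX_n^q<\infty$. Thus $F_n^{q,0}-D_n^q\to0$.

The positive terms in (3.9) for $F^{q,0}$, and the jumps of $F^{q,0}$ at resets, have summable expectations. By the supermartingale convergence theorem, $F_n^{q,0}$ converges and $\sum\epsilon_nD_n^q<\infty$. Since $\sum\epsilon_n=\infty$, the threshold algorithm converges to $\theta^*$ w.p.1.

For each $n_1$, with positive probability $x(t)\in[R_0,R_0+1]$ on $[1,n_1T]$. On that event $y_{n_1}\le M$, with $M$ independent of $n_1$. Restart (3.13) at a large $n_1$. With conditional probability at least $1/2$, the level $\delta$ is never exceeded afterward. The algorithm without resets then agrees with the threshold algorithm started at $n_1$, and so converges. $\square$

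## 5. Constant gains: The horizon and the frequency of resets.

Let $\epsilon_n\equiv\epsilon$. We need one more estimate. Let $y_0=0$, and suppose that the threshold resets are made together with periodic resets every $N$ steps, where $N\le\infty$. Then

$$ED_n^2\le M\big(e^{-\mu\epsilon n}+\epsilon^{p-1}+1/N\big). \tag{5.1}$$

Indeed, (3.14) gives $E|F_n^{2,0}-D_n^2|\le M\epsilon$ and $Ev_n^2\le M\epsilon^p$. It also shows that a threshold reset has probability at most $M\epsilon^p$ at each step, and that a periodic reset changes $F^{2,0}$ by at most $M\epsilon$ in mean. So (3.9) yields

$$EF_{n+1}^{2,0}\le(1-\mu\epsilon)EF_n^{2,0}+M\epsilon^p+M\epsilon I_{\{N\text{ divides }n+1\}},$$

and iteration gives (5.1).

Under the hypotheses of [11], one would have $\theta_{n_\epsilon}\to\theta^*$ in probability whenever $\epsilon n_\epsilon\to\infty$. The next theorem identifies the times for which this is true here.

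THEOREM 5.1. *Assume the conditions of Theorem 3.1, with constant gain $\epsilon\to0$ and $\epsilon n_\epsilon\to\infty$. Then $\theta_{n_\epsilon}\to\theta^*$ in probability if and only if $\epsilon^\kappa n_\epsilon\to0$. If $\epsilon^\kappa n_\epsilon\to\infty$, then $P\{|\theta_{n_\epsilon}|=a\}\to1$.*

*Proof.* If $\epsilon^\kappa n_\epsilon\to0$, then $P\{\tau\le n_\epsilon\}\to0$ by (3.13). Convergence follows from (5.1) with $N=\infty$.

On $\{\zeta\le n_\epsilon/2\}$ we have $v_{n_\epsilon-1}\ge e^{\gamma(n_\epsilon/2-1)}$. So Lemma A1.1 and (2.6) give

$$P\{|\theta_{n_\epsilon}|=a\}\ge P\{\zeta\le n_\epsilon/2\}-o(1). \tag{5.2}$$

The remaining assertions follow from the lower bound in (3.5). $\square$

THEOREM 5.2. *Assume (2.1)–(2.3) and (3.1)–(3.4), with constant gain $\epsilon$.*

(i) *Every reset rule for which $\limsup_nE|\theta_n-\theta^*|\le(a-|\theta^*|)/2$ satisfies*

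$$\liminf_N\frac{Er_N}N\ge m\epsilon^\kappa,$$

*where $m>0$ depends neither on the rule nor on $\epsilon$.*

(ii) *The threshold rule satisfies $\limsup_NEr_N/N\le M\epsilon^\kappa$ and $\limsup_nE|\theta_n-\theta^*|^2\le M\epsilon^\sigma$.*

(iii) *Suppose that resets are made exactly at the multiples of $N_\epsilon$, where $N_\epsilon\to\infty$. Then*

$$\lim_{\epsilon\to0}\limsup_nE|\theta_n-\theta^*|=0\quad\text{if and only if}\quad\epsilon^\kappa N_\epsilon\to0.$$

*Proof.* (i) The hypothesis implies $\liminf_nP\{|\theta_n|<a\}\ge1/2$. By Lemma A1.1 and (2.6), there are $R$ and $L$, independent of the rule and of $\epsilon$, such that $P\{|\theta_{n+1}|<a\}\le P(\mathcal O_n)+1/4$. So $\liminf_nP(\mathcal O_n)\ge1/4$. Dividing (3.20) by $N$ gives

$$\epsilon^\kappa/4\le M\liminf_NEr_N/N+M\epsilon^{\kappa+\eta}.$$

This proves (i) for small $\bar\epsilon$.

(ii) Use (3.13) and (5.1).

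(iii) If $\epsilon^\kappa N_\epsilon\not\to0$, apply (3.5) and (5.2) to each cycle between resets. Along a subsequence of $\epsilon$, the last iterate of every cycle equals $\pm a$ with probability bounded away from zero.

Conversely, suppose that $\epsilon^\kappa N_\epsilon\to0$. Put $l=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$. Given $n\ge l$, let $n'$ be the largest multiple of $N_\epsilon$ not exceeding $n-l$. Consider the algorithm that also makes the threshold resets after time $n'$. By (5.1), its value of $ED_n^2$ tends to zero uniformly in $n$.

It remains to bound the probability that an additional reset occurs in $(n',n]$. If $N_\epsilon\le l$, this is at most $Ml\epsilon^p\to0$ by (3.14). If $N_\epsilon>l$, the interval meets at most two cycles, and (3.13) gives the bound $M(N_\epsilon\epsilon^\kappa+\epsilon^\rho)\to0$. $\square$

## 6. An example: A double-well diffusion.

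For $\alpha>0$, let

$$f(x)=-x+\alpha\tanh(2x/\alpha),\qquad c(x)=\frac{x^2}{1+x^2},\qquad K=0.$$

Conditions (2.1)–(2.3) and (3.2) hold. Since $\pi_0$ is even and $\pi_\theta\propto e^{2\theta x}\pi_0$,

$$C'(\theta)=2\operatorname{Cov}_{\pi_\theta}\big(c(|x|),\ |x|\tanh(2\theta|x|)\big).$$

For $\theta>0$ both functions increase strictly in $|x|$. So the even function $C'(\theta)/\theta$ is positive, with the positive limit $4\operatorname{Cov}_{\pi_0}(c,x^2)$ at zero. Hence (3.1) holds for every $a$, with $\theta^*=0$. The points $\pm a$, where the iterates concentrate after failure, are the *maximizers* of $C$. Choose $a$ and $T$ as in (3.3).

**Shallow wells.** We have $f'+1\ge0$ and $\int(f'+1)\,dx=2\alpha$. If $\|\psi\|_2=1$, then $\|\psi\|_\infty^2\le\|\psi'\|_2$. With $z=s-1/2>0$, the integral in (2.7) therefore exceeds

$$\tfrac12\|\psi'\|_2^2+z-2\alpha z\|\psi'\|_2\ \ge\ z-2\alpha^2z^2.$$

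Thus $\kappa(\theta)>(1+\alpha^{-2})/2$ for every $\theta$. By Lemma 2.3, the fixed $\theta$ estimators can be given uniformly bounded moments of any prescribed order. Nevertheless, without resets every small constant gain leads to failure w.p.1.

**Deep wells.** As $\alpha\to\infty$, $f(x)\to x$ and $f'(x)\to1$, while $|f(x)|\le|x|$ and $|f'|\le1$. For $\theta=0$ and $\psi\propto e^{-x^2/2}$, the integral in (2.7) tends to $1-s$. Hence $\kappa\to1$.

Given any $\varrho\in(0,1)$, the gains $(n+n_0)^{-\varrho}$ therefore lead to failure w.p.1, without resets, when $\alpha$ and then $n_0$ are large. This includes the square summable range $1/2<\varrho<1$. For $\varrho=1$, failure has positive probability for every $\alpha$.

*Remark.* Condition (2.2) cannot be dropped. Suppose that (2.1) holds and $f'\le0$ everywhere. Given the past at time $t$, with probability at least $m$ the state stays outside $(-R_0,R_0)$ during $[t+1,t+2]$. For bounded $x(t)$ this follows from Girsanov's theorem, and for large $|x(t)|$ from the Lipschitz bound on $f$.

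Hence $E\exp(2\int_u^tf'(x(s))ds)\le Me^{-m(t-u)}$, and Minkowski's inequality gives $\sup_tEy(t)^2<\infty$ for any gains. Conditions (9.5) and (9.6) of [11] then hold for (1.2). So, among the drifts (2.1), those conditions hold for all costs (2.3) and all $a$ and $T$ if and only if $f$ is nonincreasing.

## Appendix 1. A large accumulator sends the parameter to an endpoint.

LEMMA A1.1. *Assume (2.1), (2.3), and (3.2), and let $\epsilon_n\le1$. For any $\beta,R>0$ there is $L$ such that, under every reset rule, $P_n\{|\theta_{n+1}|<a\}\le\beta$ on $\{v_n\ge L,\ |x_n|\le R\}$.*

*Proof.* Shift step $n$ to $[0,T]$, and put

$$\mathcal J(t)=\exp\int_0^tf'(x(s))\,ds,\qquad\Phi=\int_0^Tc'(x(t))\mathcal J(t)\,dt.$$

Then $|Y_n+y_n\Phi/T|\le M$. So $|\theta_{n+1}|<a$ implies $|\Phi|\le M/(v_n-1)$ when $v_n>1$. The variable $\Phi$ depends continuously on the parameter and the initial value of $x$, which range over a compact set. It is therefore enough to prove that $P\{\Phi=0\}=0$ for each of their values.

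The law of $x(\cdot)$ on $[0,T]$ is absolutely continuous with respect to Wiener measure with the same starting point, so we can use the latter. The derivative of $\Phi$ in a smooth direction $\xi$ with $\xi(0)=0$ is

$$\partial_\xi\Phi=\int_0^T\xi(t)\Big[c''(x(t))\mathcal J(t)+f''(x(t))\int_t^Tc'(x(s))\mathcal J(s)\,ds\Big]dt.$$

The bracket is continuous in $t$. By (3.2), it is nonzero at $t=T$ w.p.1. So w.p.1, $\partial_\xi\Phi\ne0$ for some $\xi$ in a fixed countable dense family.

On each line parallel to a given $\xi$, the set $\{\Phi=0,\ \partial_\xi\Phi\ne0\}$ is countable. The conditional laws of Wiener measure on these lines are nondegenerate Gaussian laws. Each such set is therefore null, and $P\{\Phi=0\}=0$. $\square$

## REFERENCES

[1] B. D. O. ANDERSON, *Adaptive systems, lack of persistency of excitation and bursting phenomena*, Automatica, 21 (1985), pp. 247–258.

[2] C. ANDRIEU, É. MOULINES, AND P. PRIOURET, *Stability of stochastic approximation under verifiable conditions*, SIAM J. Control Optim., 44 (2005), pp. 283–312.

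[3] L. ARNOLD, *A formula connecting sample and moment stability of linear stochastic systems*, SIAM J. Appl. Math., 44 (1984), pp. 793–802.

[4] R. ASSARAF, B. JOURDAIN, T. LELIÈVRE, AND R. ROUX, *Computation of sensitivities for the invariant measure of a parameter dependent diffusion*, arXiv:1509.01348, 2015.

[5] P. H. BAXENDALE AND D. W. STROOCK, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields, 80 (1988), pp. 169–215.

[6] A. BENVENISTE, M. MÉTIVIER, AND P. PRIOURET, *Adaptive Algorithms and Stochastic Approximations*, Springer-Verlag, Berlin, 1990.

[7] L. GERENCSÉR, *Rate of convergence of recursive estimators*, SIAM J. Control Optim., 30 (1992), pp. 1200–1227.

[8] C. M. GOLDIE, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab., 1 (1991), pp. 126–166.

[9] H. KESTEN, *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973), pp. 207–248.

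[10] H. J. KUSHNER, *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory*, MIT Press, Cambridge, MA, 1984.

[11] H. J. KUSHNER AND F. J. VÁZQUEZ-ABAD, *Stochastic approximation methods for systems over an infinite horizon*, SIAM J. Control Optim., 34 (1996), pp. 712–756.

[12] P.-Y. MASSÉ AND Y. OLLIVIER, *Convergence of online adaptive and recurrent optimization algorithms*, arXiv:2005.05645, 2020.

[13] M. REED AND B. SIMON, *Methods of Modern Mathematical Physics IV: Analysis of Operators*, Academic Press, New York, 1978.

[14] N. SHIMKIN AND A. FEUER, *On the necessity of "block invariance" for the convergence of adaptive pole-placement algorithm with persistently exciting input*, IEEE Trans. Automat. Control, 33 (1988).

[15] Z. WANG AND J. SIRIGNANO, *A forward propagation algorithm for online optimization of nonlinear stochastic differential equations*, arXiv:2207.04496, 2022.
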